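# The exact worst-case rate of the relaxed gradient projection algorithm for split equality problems with one smooth constraint and power-type penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed gradient projection algorithm for the split equality problem replaces two constraints $c(x)\le0$ and $q(y)\le0$ by one half-space generated by $c+q$. We determine the cost of this merging in Hilbert spaces. We take $c=\max\{\varphi,0\}^a$, where $\varphi$ is convex with a Lipschitz gradient and a Slater point, and $q$ comparable to the $b$th power of the distance to a closed convex set, where $1<a\le b$. We assume bounded linear regularity, closed range of the coupling operator $G$, and step sizes in a compact subinterval of $(0,2/\|G\|^2)$. Then convergence is linear if $b=a$, the error is $O(e^{-\kappa\sqrt k})$ if $a<b<6a$, and it is $O(k^{-5a/(2(b-a))})$ if $b\ge6a$. For every pair $a<b$, a three-dimensional example shows that the bound is sharp up to its constants. The examples also disprove a published linear convergence theorem.

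**Keywords:** Split equality problem; Relaxed gradient projection algorithm; Bounded linear regularity; Sharp convergence rate

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Moudafi's split equality problem (SEP) [1] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

With $S=C\times Q$ and $G=[A,-B]$, this means finding $w=(x,y)\in S\cap\ker G$.

When $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c,q$, one can follow Fukushima [2] and project onto the half-spaces $C_k,Q_k$ obtained by linearizing $c,q$ at the current iterate. This gives the relaxed simultaneous algorithm of Byrne and Moudafi [3]:

$$\text{(RSSEA)}\qquad w_{k+1}=P_{C_k\times Q_k}(w_k-\gamma_kG^*Gw_k).$$

For methods with exact projections, linear convergence under bounded linear regularity was established by Wang et al. [4] and Shi et al. [5]. Tian, Shi and Chen [6] then merged the constraints into $h(x,y)=c(x)+q(y)$ and studied the relaxed gradient projection algorithm

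$$\text{(RGPA)}\qquad w_{k+1}=P_{S_k}(w_k-\gamma_kG^*Gw_k),$$

where the single half-space $S_k$ comes from linearizing $h$. Theorem 3.2 of [6] asserts that bounded linear regularity again yields linear convergence. Its proof passes from $\limsup h(w_k)\le0$ to $h(w_k)\le0$ for large $k$. This does not follow, and Section 4 shows that the assertion is false.

We therefore ask: *how much speed is lost by merging the two half-spaces?* For proper subsets $C,Q$ and continuous $c,q$, the identity $\{h\le0\}=S$ forces $c,q\ge0$. Indeed, a negative value of one function would offset a small positive value of the other. It is thus natural to consider nonnegative functions that vanish to orders $a\le b$.

Rates under Hölder-type error bounds were obtained by Borwein, Li and Tam [7] for averaged iterations and by Zhang et al. [8] for the relaxed CQ algorithm. For $G=0$, the RGPA is Polyak's method. For that method, the analysis of He et al. [9, Theorem 4.1] gives the distance bound $O(k^{-a/(2(b-a))})$ under smoothness of order $a\le2$ and growth of order $b>a$. The usual one-step argument gives the same bound for the RGPA (Remark 3.2). Davis, Drusvyatskiy and Jiang [10] reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps under quartic growth, using a designed alternation of short and long steps.

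In this paper we find the worst-case rate of the unmodified RGPA when the constraint of lower order has a smooth boundary. Under assumptions (H1)–(H4) below, the answer is as follows.

| Orders | Bound on $\Vert w_k-w^*\Vert$ |
|---|---|
| $b=a$ | $O(e^{-\kappa k})$ |
| $a<b<6a$ | $O(e^{-\kappa\sqrt k})$, sharp up to constants |
| $b\ge6a$ | $O(k^{-5a/(2(b-a))})$, sharp up to constants |

The first line is routine. The second replaces the polynomial one-step bound by a stretched exponential, and the third multiplies its exponent by five. The RSSEA converges linearly in all three cases.

The threshold has a simple explanation. At distance $\varepsilon$ from the solutions, $c$ hides $q$ until the violation of the first constraint falls to about $\varepsilon^{b/a}$. If $\ker G$ is tangent to that constraint, the iterates can slide along its boundary with steps of length $\varepsilon^3$. Each such step creates a new violation of order $\varepsilon^6$, which can keep $q$ hidden forever when $b\ge6a$.

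Three ingredients have precedents. Entering a set by overshooting a cut underlies finite convergence results such as [11]. Rates are extracted from monotone summable sequences in [12]. Our second example builds on the geometry of a line tangent to the epigraph of a power, studied in [13].

## 2 Preliminaries

We write $d_T$ and $P_T$ for the distance to, and the projection onto, a closed convex set $T$, and $t_+=\max\{t,0\}$. We assume $G\ne0$ and put

$$M=G^*G,\qquad P=P_{\ker G},\qquad \Gamma=S\cap\ker G.$$

The notation $u\lesssim v$ means $u\le Kv$, and $u\asymp v$ means $u\lesssim v\lesssim u$. The symbol $O(v)$ denotes a scalar or vector of norm $\lesssim v$. The positive constants $K$ (large) and $\kappa$ (small) may change from line to line. They depend only on the problem, the starting point and the bounds on the step sizes.

**Proposition 2.1** ([14])

(i) *If $T$ is closed and convex and $z\in T$, then $\|P_Tu-z\|^2\le\|u-z\|^2-\|P_Tu-u\|^2$.*

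(ii) *(Baillon–Haddad) If $\varphi$ is convex and $\nabla\varphi$ is $L$-Lipschitz, then*
$$\|\nabla\varphi(x)-\nabla\varphi(x')\|^2\le L\langle\nabla\varphi(x)-\nabla\varphi(x'),x-x'\rangle.$$

(iii) *If $G$ has closed range, then $\langle Mw,w\rangle\gtrsim\|w\|^2$ on $(\ker G)^\perp$. Hence $\|w-Pw\|\asymp\|Gw\|\asymp\|Mw\|$ for all $w$.*

**Definition 2.2** ([5]) SEP (1.1) is *boundedly linearly regular* if $\Gamma\neq\emptyset$ and $d_\Gamma(w)\lesssim\|Gw\|$ on each bounded subset of $S$.

Fix $1<a\le b$ and set $r=b/a$. Our assumptions are the following.

- **(H1)** $C=\{\varphi\le0\}$ and $c=\varphi_+^a$, where $\varphi:H_1\to\mathbb R$ is convex, has an $L$-Lipschitz gradient and takes a negative value.
- **(H2)** $q:H_2\to[0,\infty)$ is convex, and $q\asymp d_Q^b$ on each bounded set.
- **(H3)** The SEP is boundedly linearly regular, and $G$ has closed range.
- **(H4)** $0<\inf\gamma_k\le\sup\gamma_k<2/\|G\|^2$.

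The set $Q$ need not be smooth or have interior points.

**Lemma 2.3** *Under (H1)–(H3), the following hold on bounded sets:*

(i) $d_\Gamma(w)\lesssim d_C(x)+d_Q(y)+\|Gw\|$;

(ii) $d_C(x)\lesssim\varphi(x)_+$, *and* $\|\nabla\varphi(x)\|\asymp1$ *when* $\varphi(x)\ge0$;

(iii) $\|\zeta\|\lesssim d_Q(y)^{b-1}$ *for* $\zeta\in\partial q(y)$.

*Proof* For (i), apply Definition 2.2 to $P_Sw$.

For (ii), let $\varphi(\hat x)<0\le\varphi(x)$. The point $x+t(\hat x-x)$ with $t=\varphi(x)/(\varphi(x)-\varphi(\hat x))$ lies in $C$. Also $\langle\nabla\varphi(x),x-\hat x\rangle\ge-\varphi(\hat x)$.

For (iii), the subgradient inequality on the ball of radius $t$ about $y$ gives $t\|\zeta\|\lesssim(d_Q(y)+t)^b$. Let $t\downarrow d_Q(y)$. □

## 3 Main result

Assume (H1)–(H4). Given $w_k=(x_k,y_k)$, the RGPA selects any $\zeta_k\in\partial q(y_k)$, sets $\theta_k=(\nabla c(x_k),\zeta_k)$, and computes

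$$w_{k+1}=P_{S_k}(w_k-\gamma_kMw_k),\qquad S_k=\{w:h(w_k)+\langle\theta_k,w-w_k\rangle\le0\}\supseteq S. \tag{3.1}$$

We abbreviate

$$\Delta_k=w_{k+1}-w_k,\qquad\sigma_k=\|\Delta_k\|,\qquad g_k=\|Gw_k\|,\qquad d_k=d_\Gamma(w_k).$$

**Lemma 3.1** *For each $z\in\Gamma$, the sequence $\|w_k-z\|$ is nonincreasing. Moreover,*

$$d_{k+1}^2\le d_k^2-\kappa(g_k^2+\sigma_k^2),\qquad d_C(x_k)+d_Q(y_k)^r\lesssim\sigma_k, \tag{3.2}$$

*and $w_k$ converges to some $w^*\in\Gamma$ with $\|w_k-w^*\|\le2d_k$.*

*Proof* Let $u=w_k-\gamma_kMw_k$. Proposition 2.1(i) gives

$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2-\gamma_k(2-\gamma_k\|G\|^2)g_k^2-\|w_{k+1}-u\|^2.$$

Since $\sigma_k\le\|w_{k+1}-u\|+\gamma_k\|G\|g_k$, we obtain monotonicity, boundedness and the first inequality of (3.2).

By Lemma 2.3(iii) and $a\le b$, we have $\|\theta_k\|\lesssim h(w_k)^{1-1/a}$. Since $w_{k+1}\in S_k$, we also have $h(w_k)\le\|\theta_k\|\sigma_k$. Thus $h(w_k)^{1/a}\lesssim\sigma_k$, which gives the second inequality.

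Now $d_k\to0$ by Lemma 2.3(i). Monotonicity with $z=P_\Gamma w_k$ gives $\|w_l-w_k\|\le2d_k$ for $l\ge k$, and the last assertion follows. □

**Remark 3.2** Lemma 2.3(i) and (3.2) give $d_{k+1}^2\le d_k^2-\kappa d_k^{2r}$. This yields linear convergence for $r=1$, and $d_k=O(k^{-1/(2r-2)})$ for $r>1$. For the RSSEA, the same argument applies to each cut separately and gives $d_C(x_k)+d_Q(y_k)\lesssim\sigma_k$. Hence the RSSEA converges linearly for all $a,b$.

To improve on the one-step bound, we study stretches in which little progress is made. We first fix a sufficiently small $\delta\in(0,\frac12)$ and then a sufficiently small $\varepsilon_0>0$. The implied constants in Lemmas 3.4–3.7 do not depend on them.

**Definition 3.3** A *stall of length $N$ at level $\varepsilon\in(0,\varepsilon_0]$* is a string $w_j,\dots,w_{j+N}$ with $d_j=\varepsilon$ and $d_{j+N}^2\ge(1-\delta^2)\varepsilon^2$.

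In the next four lemmas we consider a stall with $N\ge4$, renumbered so that $j=0$. For $0\le k<N$, define

$$\varphi_k=\varphi(x_k),\qquad E_k=\varphi_k+\varepsilon^r,\qquad n_k=(\nabla\varphi(x_k),0),\qquad\nu_k=-\langle n_k,\Delta_k\rangle,$$

$$p_k=Pn_k,\qquad\pi_k=\|p_k\|,\qquad D_k=\langle n_{k+1}-n_k,\Delta_k\rangle.$$

Convexity and Proposition 2.1(ii) give

$$E_{k+1}\le E_k-\nu_k+D_k,\qquad\|n_{k+1}-n_k\|^2\le LD_k,\qquad 0\le D_k\le L\sigma_k^2. \tag{3.3}$$

**Lemma 3.4** *For $0\le k<N$ we have $\varphi_k>0$ and $E_k\lesssim\nu_k\lesssim\sigma_k$. Furthermore,*

$$\Delta_k=-\gamma_kMw_k-\lambda_kn_k+O(\nu_k),\qquad\text{where } 0\le\lambda_k\lesssim g_k+\sigma_k\lesssim\varepsilon. \tag{3.4}$$

*Proof* Summing (3.2) gives

$$\sum_{k<N}(g_k^2+\sigma_k^2)\lesssim\delta^2\varepsilon^2. \tag{3.5}$$

Hence $g_k$, $\sigma_k$ and $d_C(x_k)$ are $O(\delta\varepsilon)$. Since $\varepsilon/2\le d_k\le\varepsilon$ and $\delta$ is small, Lemma 2.3 gives $d_Q(y_k)\asymp\varepsilon$, $\|\zeta_k\|\lesssim\varepsilon^{b-1}$, and

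$$\ell_k:=q(y_k)+\langle\zeta_k,y_{k+1}-y_k\rangle\gtrsim\varepsilon^b.$$

If $\varphi_k\le0$, then $c(x_k)=0$ and $\nabla c(x_k)=0$, so $w_{k+1}\in S_k$ would force $\ell_k\le0$. Thus $\varphi_k>0$ and $\|n_k\|\asymp1$, whence $\nu_k\lesssim\sigma_k$. The inclusion $w_{k+1}\in S_k$ now gives

$$\nu_k\ge\frac{\varphi_k^a+\ell_k}{a\varphi_k^{a-1}}\ge\frac1a(\varphi_k^a+\ell_k)^{1/a}\gtrsim E_k.$$

The first of these inequalities also shows that $e_k=(0,\zeta_k)/(a\varphi_k^{a-1})$ satisfies $\|e_k\|\le\|\zeta_k\|\nu_k/\ell_k\lesssim\nu_k/\varepsilon$.

The half-space $S_k$ has outer normal $n_k+e_k$. Therefore $\Delta_k=-\gamma_kMw_k-\lambda_k(n_k+e_k)$ for some $\lambda_k\ge0$. Since $n_k\perp e_k$, we get $\lambda_k\lesssim g_k+\sigma_k\lesssim\varepsilon$, and so $\lambda_ke_k=O(\nu_k)$. □

We call the problem *transversal* if some $(\hat x,\hat y)\in\ker G$ has $\varphi(\hat x)<0$, and *tangential* otherwise. Here $\hat y$ need not lie in $Q$.

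**Lemma 3.5** *There is a constant $K_0$ such that $\Phi_k=g_k+(K_0+1)E_k$ satisfies, for $0\le k\le N-2$,*

$$\Phi_k\asymp\lambda_k+\sigma_k,\qquad\Phi_k\pi_k\lesssim\sigma_k,\qquad\Phi_{k+1}\le\Phi_k-\nu_k-\kappa\frac{\sigma_k^2}{\Phi_k}. \tag{3.6}$$

*If the problem is transversal, then $N\lesssim\log(1/\varepsilon)$.*

*Proof* The inner product of (3.4) with $\Delta_k$ gives

$$\gamma_k\langle Mw_k,\Delta_k\rangle=-\sigma_k^2+O((g_k+\sigma_k)\nu_k).$$

Insert this in $g_{k+1}^2=g_k^2+2\langle Mw_k,\Delta_k\rangle+\|G\Delta_k\|^2$. By (H4) and Young's inequality, there is $K_0$ with

$$g_{k+1}^2\le(g_k+K_0\nu_k)^2-\kappa\sigma_k^2. \tag{3.7}$$

In particular, $\sigma_k\lesssim g_k+\nu_k$. Since $E_{k+1}>0$, (3.3) gives

$$\nu_k\le E_k+L\sigma_k^2. \tag{3.8}$$

As $\sigma_k$ is small, it follows that $\sigma_k\lesssim\Phi_k$, and then $\nu_k,\lambda_k\lesssim\Phi_k$. Conversely, $E_k\lesssim\sigma_k$, and (3.4) gives $g_k\lesssim\|Mw_k\|\lesssim\lambda_k+\sigma_k$. This proves the first relation. Applying $P$ to (3.4) gives $\lambda_k\pi_k\lesssim\sigma_k$, and hence the second.

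Taking square roots in (3.7) and using (3.3), we obtain

$$\Phi_{k+1}\le\Phi_k-\nu_k-\kappa\sigma_k^2/\Phi_k+(K_0+1)L\sigma_k^2.$$

The last term can be absorbed because $\Phi_k\lesssim\varepsilon$. This proves (3.6).

Suppose that $\hat w=(\hat x,\hat y)\in\ker G$ and $\varphi(\hat x)<0$. Then

$$-\varphi(\hat x)\le\langle n_k,w_k-\hat w\rangle=\langle p_k,w_k-\hat w\rangle+\langle n_k,w_k-Pw_k\rangle\lesssim\pi_k+\varepsilon.$$

Thus $\pi_k\gtrsim1$, and (3.6) gives $\Phi_{k+1}\le(1-\kappa)\Phi_k$. Since $\Phi_0\lesssim\varepsilon$ and $\Phi_{N-1}\ge\varepsilon^r$, the bound on $N$ follows. □

**Lemma 3.6** *If the problem is tangential and $r<6$, then $N\lesssim\log(1/\varepsilon)$.*

*Proof* We use $r<6$ only in the final sentence. Let $z=P_\Gamma w_0$, so that $\|w_k-z\|\le\varepsilon$. The function $(x,y)\mapsto\varphi(x)$ attains its minimum over $\ker G$, namely $0$, at $z$. Its gradient at $z$ is therefore orthogonal to $\ker G$, and

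$$\pi_k\le L\varepsilon.$$

Consequently $m_k=n_k-p_k$ satisfies $\|m_k\|\asymp1$. Let $\Pi_k$ be the orthogonal projection onto $(\ker G)^\perp\cap m_k^\perp$, and set $v_k=\Pi_kMw_k$. Explicitly,

$$\Pi_kw=w-Pw-\|m_k\|^{-2}\langle m_k,w\rangle m_k.$$

Thus $\Pi_kn_k=0$, and $\|\Pi_{k+1}-\Pi_k\|\lesssim\sqrt{D_k}$ by (3.3). Here and below, $k\le N-2$.

First, we derive a recursion for $v_k$. By (3.4) and the definition of $\nu_k$,

$$\Pi_k\Delta_k=-\gamma_kv_k+O(\nu_k),\qquad P\Delta_k=-\lambda_kp_k+O(\nu_k),\qquad\langle m_k,\Delta_k\rangle=-\nu_k-\langle p_k,\Delta_k\rangle.$$

These describe three orthogonal components of $\Delta_k$, so

$$\Delta_k=-\gamma_kv_k-\lambda_kp_k+O(\nu_k+\pi_k\sigma_k),\qquad\|v_k\|\lesssim\sigma_k. \tag{3.9}$$

We have $Mp_k=0$ and

$$v_{k+1}=v_k+\Pi_kM\Delta_k+(\Pi_{k+1}-\Pi_k)Mw_{k+1}.$$

On the range of $\Pi_k$, the operator $\Pi_kM$ is self-adjoint with spectrum in $[\kappa,\|G\|^2]$. By (H4), $I-\gamma_k\Pi_kM$ is a uniform contraction there. Therefore

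$$\|v_{k+1}\|\le(1-\kappa)\|v_k\|+K\big(\nu_k+\pi_k\sigma_k+\varepsilon\sqrt{D_k}\big). \tag{3.10}$$

Next, we bound the step length. Decomposing $Mw_k$ gives

$$g_k^2=\langle v_k,w_k-Pw_k\rangle+\|m_k\|^{-2}\langle Mw_k,m_k\rangle\langle m_k,w_k\rangle\lesssim g_k\big(\|v_k\|+|\langle m_k,w_k\rangle|\big).$$

By Taylor's formula,

$$\langle m_k,w_k\rangle=\langle n_k-p_k,w_k-z\rangle=\varphi_k+O(\varepsilon^2).$$

Hence $\lambda_k\lesssim\Phi_k\lesssim\|v_k\|+E_k+\varepsilon^2$. Substitute this and (3.8) in (3.9), and absorb the terms $O(\varepsilon\sigma_k)$. The result is

$$\sigma_k\lesssim\|v_k\|+E_k+\varepsilon^3. \tag{3.11}$$

Finally, (3.10), (3.8), (3.3) and $\nu_k\gtrsim E_k$ give

$$\|v_{k+1}\|\le(1-\kappa)\|v_k\|+K(E_k+\varepsilon\sigma_k),\qquad E_{k+1}\le(1-\kappa)E_k+L\sigma_k^2.$$

With these constants, set $U_k=\|v_k\|+(2K/\kappa)E_k$. By (3.11),

$$U_{k+1}\le(1-\kappa/2)U_k+O(\varepsilon\sigma_k)\le(1-\kappa/4)U_k+O(\varepsilon^4).$$

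After $O(\log(1/\varepsilon))$ steps we therefore have $U_k\lesssim\varepsilon^4$ and $\sigma_k\lesssim\varepsilon^3$. From then on, $E_{k+1}\le(1-\kappa)E_k+O(\varepsilon^6)$. If the stall lasted a further $O(\log(1/\varepsilon))$ steps, we would get $\varepsilon^r\le E_k\lesssim\varepsilon^6$. For $r<6$ and small $\varepsilon_0$, this is impossible. □

For larger $r$ we use a second decreasing quantity, which is controlled by the decrements of the first.

**Lemma 3.7** *If the problem is tangential, then $N\lesssim\varepsilon^{-2(r-1)/5}$.*

*Proof* Keep the notation of the previous proof. Put $\tau_k=\lambda_k+\sigma_k\asymp\Phi_k$. By (3.9),

$$\Delta_k=-\tau_kp_k+\rho_k,\qquad\|\rho_k\|\lesssim\|v_k\|+\nu_k+\pi_k\sigma_k.$$

Using (3.3), we find

$$\begin{aligned}
D_k&=\tfrac12\tau_k\big(\pi_k^2-\pi_{k+1}^2+\|p_{k+1}-p_k\|^2\big)+\langle n_{k+1}-n_k,\rho_k\rangle\\
&\le\tfrac12\tau_k(\pi_k^2-\pi_{k+1}^2)+\tfrac12\tau_kLD_k+\tfrac14D_k+L\|\rho_k\|^2.
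\end{aligned}$$

For small $\varepsilon_0$ we have $\tau_kL\le\frac12$, so

$$\tau_k(\pi_{k+1}^2-\pi_k^2)\le-D_k+2L\|\rho_k\|^2.$$

Multiply this by $\Phi_k/\tau_k\asymp1$ and use (3.6). Also square (3.10) and use Young's inequality. For suitable constants $\kappa_1,K_1$, we obtain

$$\Phi_{k+1}\pi_{k+1}^2-\Phi_k\pi_k^2\le-\kappa_1D_k-\kappa_1\frac{\sigma_k^2\pi_{k+1}^2}{\Phi_k}+K_1\big(\|v_k\|^2+\nu_k^2+\pi_k^2\sigma_k^2\big),$$

$$\|v_{k+1}\|^2-\|v_k\|^2\le-\kappa_1\|v_k\|^2+K_1\big(\nu_k^2+\pi_k^2\sigma_k^2+\varepsilon^2D_k\big).$$

Define

$$\Psi_k=\Phi_k\pi_k^2+\frac{K_1}{\kappa_1}\|v_k\|^2+\frac{\kappa_1}2E_k>0.$$

The last two inequalities and (3.3) yield

$$\Psi_{k+1}-\Psi_k\le-\frac{\kappa_1}2(D_k+\nu_k)-\kappa_1\frac{\sigma_k^2\pi_{k+1}^2}{\Phi_k}+O\big(\nu_k^2+\pi_k^2\sigma_k^2+\varepsilon^2D_k\big).$$

Here $\pi_k^2\le2\pi_{k+1}^2+2LD_k$ and $\nu_k,\sigma_k,\Phi_k\lesssim\varepsilon$. Thus the negative terms absorb the error, and

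$$\varepsilon^r\lesssim\nu_k\lesssim\Psi_k-\Psi_{k+1}. \tag{3.12}$$

On the other hand, (3.6), (3.9) and $E_k\lesssim\nu_k$ give

$$\Psi_k\lesssim\sigma_k^2/\Phi_k+\nu_k\lesssim\Phi_k-\Phi_{k+1}. \tag{3.13}$$

Let $J=\lfloor(N-1)/3\rfloor$. Both $\Phi_k$ and $\Psi_k$ decrease. Since $\Phi_k\lesssim g_k+\sigma_k$, (3.5) gives $\Phi_J\lesssim\varepsilon J^{-1/2}$. Summing (3.13) over $J\le k<2J$ gives $\Psi_{2J}\lesssim\varepsilon J^{-3/2}$. Summing (3.12) over $2J\le k<3J$ gives $J\varepsilon^r\lesssim\varepsilon J^{-3/2}$, which is the claim. □

We can now state the main theorem.

**Theorem 3.8** *Let $1<a\le b$ and assume (H1)–(H4). From any starting point, RGPA (3.1) converges in norm to a solution $w^*$ of SEP (1.1). There are $K,\kappa>0$ such that, for all $k\ge1$,*

$$\|w_k-w^*\|\le\begin{cases}Ke^{-\kappa k},&b=a,\\ Ke^{-\kappa\sqrt k},&a<b<6a,\\ Kk^{-5a/(2(b-a))},&b\ge6a.\end{cases}$$

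*If the problem is transversal, the bound $Ke^{-\kappa\sqrt k}$ holds for every $b>a$.*

*Proof* By Lemma 3.1, it suffices to bound $d_k$, and we may assume that $d_k>0$ for all $k$. Remark 3.2 covers $b=a$, so let $b>a$.

Choose $j_0$ with $d_{j_0}\le\varepsilon_0$. Let $j_{i+1}$ be the first index with $d_{j_{i+1}}^2<(1-\delta^2)d_{j_i}^2$. The iterates from $j_i$ to $j_{i+1}-1$ form a stall. Lemmas 3.5–3.7 therefore give $j_{i+1}-j_i\lesssim F(d_{j_i})$, where

$$F(\varepsilon)=\begin{cases}\log(1/\varepsilon),&\text{if } r<6\text{ or the problem is transversal},\\ \varepsilon^{-2(r-1)/5},&\text{otherwise.}\end{cases}$$

Let $j_i\le k<j_{i+1}$. For $l\le i$ we have $d_k\le(1-\delta^2)^{(i-l)/2}d_{j_l}$. In particular, $i\lesssim\log(1/d_k)$. Summing the bounds on $j_{l+1}-j_l$ gives $k-j_0\lesssim\log^2(1/d_k)$ in the first case. In the second, a geometric series gives $k-j_0\lesssim d_k^{-2(r-1)/5}$. Solving for $d_k$ completes the proof. □

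**Corollary 3.9** *Let the spaces be finite-dimensional, let $1<a\le b$, and assume (H1), (H2) and (H4). If $\ker G$ meets the relative interior of $S$, then $\|w_k-w^*\|\le Ke^{-\kappa\sqrt k}$.*

*Proof* In finite dimensions $G$ has closed range, and the relative interior condition implies bounded linear regularity [5]. The relative interior of $C$ is $\{\varphi<0\}$, so the problem is transversal. □

## 4 Examples showing sharpness

In both examples $H_1=\mathbb R^2$, $H_2=\mathbb R$, $Q=(-\infty,0]$, $\|G\|^2=2$ and $\gamma_k=\frac12$. We write $x=(t,s)$, and a superscript $+$ denotes the next iterate.

**Example 4.1** *Let $1<a<b$, and take*

$$A(t,s)=t,\qquad By=y,\qquad\varphi(t,s)=s-t,\qquad q(y)=y_+^b.$$

*Then some orbit converges to $0$ and satisfies $\|w_k\|\ge e^{-K\sqrt k}$ for all $k\ge1$.*

The solution $(-1,-2,-1)$ is interior to $S$, so Corollary 3.9 applies and its rate is attained.

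*Proof* Put $X=s-t$ and $R=t-y$, and consider states with $y>0$ and $R\ge0$. Set $\varrho=by^{b-1}/(aX_+^{a-1})\in(0,\infty]$. The iteration and $\varrho$ are continuous on this set. The cut is active there, and

$$X^+=X+\tfrac12R-2\lambda,\qquad R^+=\lambda+\mu,\qquad y^+=y+\tfrac12R-\mu.$$

If $X\le0$, then $\lambda=0$ and $\mu=y/b+R/2$. If $X>0$, then $\mu=\varrho\lambda$ and

$$\lambda=\frac{X/a+R/2+\varrho(y/b+R/2)}{2+\varrho^2},\qquad X^+=\Big(1-\frac1a\Big)X-\varrho\Big(\frac yb+\frac R2-\mu\Big). \tag{4.1}$$

In either case, $3y+2R+X$ decreases by $\mu$.

We choose small constants $\eta,\eta_1,y_0$, in this order. Until the last paragraph of the proof, implied constants depend only on $a,b$. Call a state *ready at height $\varepsilon$* if

$$y=\varepsilon\le y_0,\qquad 0\le R\le\eta\varepsilon,\qquad 2\le\varrho\le4.$$

Such a state has $0<X\le\eta\varepsilon$, because $b>a$ and $y_0$ is small. Since $0\in\Gamma$, all later iterates are $O(\varepsilon)$.

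*Step 1: two steps from a ready state.* Put $\bar\lambda=\varrho\varepsilon/(b(2+\varrho^2))$. The first step has $\mu\ge2\varepsilon/(3b)$ and leads to $X=-2\bar\lambda+O(\eta\varepsilon)<0$. After the second step,

$$X=\tfrac12(\varrho-3)\bar\lambda+O(\eta\varepsilon),\qquad y=(1-1/b)(\varepsilon-\varrho\bar\lambda)+O(\eta\varepsilon), \tag{4.2}$$

where $\varrho$ refers to the ready state. As $\varrho\bar\lambda\le8\varepsilon/9$, both new iterates have $y\ge2\beta\varepsilon$, for a small $\beta>0$ depending only on $b$.

*Step 2: slow steps.* Suppose that the next $n$ steps are *slow*, meaning that each starts from a state with $\varrho\le\eta_1$. In a slow step, $\mu\lesssim\varrho\varepsilon$. As long as $y\ge\beta\varepsilon$, (4.1) gives

$$(1-1/a)X-K\varrho\varepsilon\le X^+\le(1-1/a)X-\kappa\varrho\varepsilon. \tag{4.3}$$

Thus $X\lesssim(1-1/a)^l\varepsilon$ in the $l$th slow step. Unless that step is the last, $X^+>0$, so also $\varrho\lesssim(1-1/a)^l$. The total decrease of $y$ is therefore at most

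$$K\varepsilon\Big(\eta_1+\sum_{l\ge1}\min\{\eta_1,(1-1/a)^l\}\Big)\le\beta\varepsilon$$

for small $\eta_1$. By induction, $y\ge\beta\varepsilon$ throughout.

Moreover, $R^+\le R/2+O(X+\eta_1\varepsilon)$ in each slow step. Hence $R\le\eta y$ at the end, provided that $n$ exceeds a fixed number. If the final state has $2\le\varrho\le4$, it is ready at a height $\varepsilon'$ with

$$\beta\varepsilon\le\varepsilon'\le(1-\beta)\varepsilon. \tag{4.4}$$

The upper bound follows, for small $\beta$ and $\eta$, from the decrease of $3y+2R+X$, which gives $3\varepsilon'\le(3+3\eta)\varepsilon-2\varepsilon/(3b)$.

*Step 3: choice of the orbit.* Start with $y=y_0$ and $R=0$, leaving the initial $X$ free. We construct nested compact intervals $I_i$ of initial values and times $k_i$ with the following property. Every orbit from $I_i$ is ready at time $k_i$, at a height in $[\beta^iy_0,(1-\beta)^iy_0]$, and $\varrho$ then equals $2$ at one endpoint and $4$ at the other. Such an interval exists for $k_0=0$.

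Given $I_i$, take two steps. By (4.2), the first endpoint now has $X<0$, and so $\varrho=\infty$. The second endpoint has $X\gtrsim\varepsilon$, where $\varepsilon$ was its height. While its orbit satisfies $X\ge K_2\varepsilon^r$, with $K_2$ large, we have $\varrho\lesssim\varepsilon^{r-1}$, and (4.3) gives $X^+\ge\frac12(1-1/a)X$. This orbit therefore has $\varrho<\eta_1$ at $N_i+1$ consecutive times, where

$$N_i=\Big\lfloor\kappa\log\frac1{(1-\beta)^iy_0}\Big\rfloor.$$

For small $y_0$, every $N_i$ is large enough for Step 2.

At each of the first $N_i$ of these times, shrink the interval to the part between the second endpoint and the nearest point with $\varrho=\eta_1$. All remaining orbits take a slow step. At the new endpoint, $X$ is $o(y)$ as $y_0\to0$, so (4.3) gives $X^+<0$. Hence $\varrho^+=\infty$ there, and the procedure can be repeated.

After $N_i$ slow steps, $\varrho$ ranges from below $\eta_1$ to $\infty$. Choose a subinterval $I_{i+1}$ on which $2\le\varrho\le4$, with these two values at its endpoints. By (4.4), it has the required property at time $k_{i+1}=k_i+N_i+2$.

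An orbit starting in $\bigcap_iI_i$ converges to $0$ and has $y_k\ge\beta^{i+1}y_0$ for $k_i\le k\le k_{i+1}$. Since $k_i\gtrsim i^2$, the claim follows. □

**Example 4.2** *Let $a>1$, $b\ge6a$ and $\alpha=(r+4)/5\ge2$. Let $f(t)=t_+^\alpha$ for $t\le1$, continued by its tangent line for $t>1$. Take*

$$A=I,\qquad By=(y,0),\qquad\varphi(t,s)=f(t)-s,\qquad q(y)=20^{-a}y_+^b.$$

*Then (H1)–(H4) hold. For a nonempty open set of starting points, $x_k\notin C$ for all $k$, and*

$$\|w_k-w^*\|\asymp k^{-5a/(2(b-a))}.$$

*Proof* If $w=(t,s,y)\in S$, then $(y,0,y)$ is a solution at distance $\|Gw\|$ from $w$. This gives (H3), and the other assumptions are immediate.

Put $X=f(t)-s$ and $R=t-y$. We show that, for small $t_*$, the region

$$0<t\le t_*,\qquad-\tfrac23\alpha t^{2\alpha-1}\le R\le0,\qquad\tfrac1{20}t^r\le X\le t^{r-1} \tag{4.5}$$

is invariant. All asymptotic estimates below are uniform in this region as $t\to0$. Note that $r=5\alpha-4$, $y\sim t$ and $s\sim t^\alpha$. We have

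$$\varrho:=\frac{q'(y)}{aX^{a-1}}=O(t^{r-1}),\qquad\ell:=\frac{q(y)}{aX^{a-1}}\le\Big(\frac1{20}+o(1)\Big)t^r.$$

The cut has normal $(f'(t),-1,\varrho)$. It is active, with multiplier

$$\lambda=\frac{X/a+\ell+s/2+(\varrho-f'(t))R/2}{1+f'(t)^2+\varrho^2}\sim\frac{t^\alpha}2,$$

and the iteration is

$$t^+=t-\tfrac12R-\lambda f'(t),\qquad s^+=\tfrac12s+\lambda,\qquad y^+=y+\tfrac12R-\lambda\varrho.$$

It follows that $R^+=\lambda(\varrho-f'(t))\sim-\frac\alpha2t^{2\alpha-1}$ and

$$\Big(\frac\alpha6-o(1)\Big)t^{2\alpha-1}\le t-t^+\le\Big(\frac\alpha2+o(1)\Big)t^{2\alpha-1}. \tag{4.6}$$

Thus the first two conditions of (4.5) persist.

By (4.6), the linearization error $\mathcal E=f(t^+)-f(t)-f'(t)(t^+-t)$ is $O(t^r)$ and satisfies

$$\mathcal E\ge\Big(\frac{\alpha^3(\alpha-1)}{72}-o(1)\Big)t^{5\alpha-4}\ge\Big(\frac19-o(1)\Big)t^r.$$

Since the new point lies on the boundary of the cut,

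$$X^+=(1-1/a)X-\ell-\varrho(y^+-y)+\mathcal E,$$

where $\varrho(y^+-y)=o(t^r)$. As $\frac19-\frac1{20}>\frac1{20}$, we get $X^+\ge\frac1{20}(t^+)^r$. Also $X^+\le(1-1/a)t^{r-1}+O(t^r)\le(t^+)^{r-1}$. This proves invariance.

The region (4.5) has nonempty interior, and $X>0$ throughout it. Along each orbit in it, (4.6) gives $t_{k+1}^{2-2\alpha}-t_k^{2-2\alpha}\asymp1$. Hence $w^*=0$ and

$$\|w_k\|\asymp t_k\asymp k^{-1/(2\alpha-2)}=k^{-5a/(2(b-a))}.\qquad\square$$

Both examples satisfy the hypotheses of [6, Theorem 3.2] with step size rule (a), and neither converges linearly. Theorem 3.8 does not cover a nonsmooth constraint of lower order, the endpoint $a=1$, or the adaptive and vanishing step sizes also considered in [6].

## References

1. Moudafi, A.: Alternating CQ-algorithm for convex feasibility and split fixed-point problems. J. Nonlinear Convex Anal. **15**, 809–818 (2014)
2. Fukushima, M.: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
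3. Byrne, C., Moudafi, A.: Extensions of the CQ algorithm for split feasibility and split equality problems. hal-00776640 (2013)
4. Wang, J.H., Hu, Y.H., Li, C., Yao, J.C.: Linear convergence of CQ algorithms and applications in gene regulatory network inference. Inverse Probl. **33**, 055017 (2017)
5. Shi, L.Y., Ansari, Q.H., et al.: Linear convergence of gradient projection algorithm for split equality problems. Optimization **67**, 2347–2358 (2018)
6. Tian, T., Shi, L., Chen, R.: Linear convergence of the relaxed gradient projection algorithm for solving the split equality problems in Hilbert spaces. J. Inequal. Appl. **2019**, 80 (2019)
7. Borwein, J.M., Li, G., Tam, M.K.: Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823
8. Zhang, L., Wang, J., Li, C., Yang, X.: Convergence rate of the relaxed CQ algorithm under Hölderian type error bound property. Optimization (2022). doi:10.1080/02331934.2022.2154606
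9. He, C., Gao, W., Jiang, B., Udell, M., Zhang, S.: New results on the Polyak stepsize: tight convergence analysis and universal function classes. arXiv:2512.06231
10. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Math. Program. (2025). doi:10.1007/s10107-025-02290-5
11. Bauschke, H.H., Wang, C., Wang, X., Xu, J.: On the finite convergence of a projected cutter method. arXiv:1405.2877
12. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. arXiv:1406.4834
13. Bauschke, H.H., Dao, M.N., Noll, D., Phan, H.M.: Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study. arXiv:1501.06603
14. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)
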